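# Locking of deterministic Kalman filters for uncertain heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of the expected energy averages the Kalman filters of finitely many models, with their precision matrices as weights. We analyze it for a rod discretized with $n$ cells. The heat transfer coefficient at one end is uncertain, and the only disturbance of the dynamics is the heat flux at the other end. The horizon and the number of models are fixed, the covariances are identities, and the output matrix has norm at most one. Up to polynomial factors, the best constant in the error estimates of Kunisch and Schröder is $(3+2\sqrt2)^n$, and no other estimator does better. If the uncertainty exceeds $(3+2\sqrt2)^{-n}$ by a superpolynomial factor, the energy minimizer and its risk averse variants tend to zero for all bounded data. A known bounded heat source can make them exponentially large.

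## 1. Introduction

We consider state estimation for the system
$$
\dot x=A_\sigma x+Bv,\qquad x(0)=x_0+\eta,\qquad y=Cx+\mu\qquad\text{on }(0,T),
$$
where $\eta$, $v$, $\mu$ are unknown deterministic disturbances and $\sigma$ lies in a set $\Sigma$ with $N$ elements. Each $\sigma$ has a Kalman filter $\widehat x_\sigma$ with precision matrix $P_\sigma$.

Building on the deterministic approach of Mortensen [13] and Willems [15], Kunisch and Schröder [10] proposed three estimators: the filter $\widehat x_{\mathbb E}$ of the mean system, the mean $\widehat x_\varnothing$ of the filters, and the minimizer $\widehat x_{\mathrm E}$ of the expected energy. If only $A_\sigma$ is uncertain and $\bar\sigma$ is the hidden parameter, then by [10, Props. 4.7, 4.8, 4.10] each of them satisfies
$$
\|\widehat x-\widehat x_{\bar\sigma}\|_{P_{\bar\sigma}}\le \mathsf c\;\mathbb E\|A_\sigma-A_{\bar\sigma}\|.\tag{1.1}
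$$
The constant $\mathsf c$ depends on the system and the data. Risk averse versions of $\widehat x_{\mathrm E}$ were introduced in [11].

We determine how small $\mathsf c$ can be for a discretized heat equation, and what happens when (1.1) ceases to be informative. Throughout,
$$\varrho=3+2\sqrt2 .$$
The model is the rod of Subsection 2.3. It has $n$ cells, identity covariances and $\|C\|\le1$, and its uncertain heat transfer coefficient has spread $\varepsilon$. For fixed $T$, fixed $N$ and bounded data we prove the following.

* All three estimators satisfy (1.1) with $\mathsf c=O(\varrho^n)$. For a family of two models, no estimator satisfies it with $\mathsf c<n^{-k}\varrho^n$, where $k$ depends only on $T$ (Proposition 3.7 and Theorem 3.9).
* If $n\varrho^n\varepsilon\to0$, then $\widehat x_{\mathrm E}-\widehat x_{\bar\sigma}\to0$. If $\varrho^n\varepsilon$ grows faster than every power of $n$, then $\widehat x_{\mathrm E}\to0$, whatever is measured. This holds at every level of risk aversion (Theorem 3.8).
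* The Euclidean errors of $\widehat x_{\mathbb E}$ and $\widehat x_\varnothing$ are $O(\varepsilon)$ uniformly in $n$. However, for fixed $\varepsilon>0$ no estimator is accurate in both the Euclidean norm and the norm of (1.1) (Proposition 3.7 and Theorem 3.9).

In analogy with finite elements [1], we call the collapse to zero *locking*. The norm in (1.1) favors states that every model reaches with little energy, and under mesh refinement zero is the only such state left.

It is classical that matrix weighted averages can leave the convex hull of their data [3, 7]. This was observed numerically for $\widehat x_{\mathrm E}$ in [10, Sec. 5.3]. Exponentially ill conditioned Gramians are also well known [14], and the amplification of model mismatch by a small eigenvalue of an information matrix was recently studied in [6]. Two ideas that we use come from elsewhere: dense operator ranges can intersect trivially [5], and reachable states of the heat equation extend holomorphically to a square [4, 9, 12]. We prove a version of the latter that is uniform in the mesh. The main new step is a quantitative bound on the states reachable by two models at once. To our knowledge, neither locking nor a lower bound for $\mathsf c$ has been established before.

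Section 2 introduces the estimators and the rod, and Section 3 contains the error analysis. Section 4 treats a known heat source and shows that locking also occurs for Galerkin discretizations in any space dimension, if part of the boundary is flat and undisturbed.

We write $\|\cdot\|$ for the Euclidean, spectral and $L^2(0,T)$ norms, and $\|\xi\|_P^2=\xi^\top P\xi$. The unit vectors are $e_j$, and $\mathbf 1=(1,\dots,1)^\top$. For $z\in\mathbb C$ let $|z|_1=|\operatorname{Re}z|+|\operatorname{Im}z|$. The expectation $\mathbb E$ refers to the uniform distribution on $\Sigma$. Estimators and precision matrices are evaluated at time $T$. Unless stated otherwise, $c\ge1$ depends only on $T$ and may change from line to line.

## 2. Kalman filtering for uncertain systems

### 2.1. The deterministic formulation

We allow a known forcing $f$, which is zero except in Subsection 4.1. With identity covariances, the energy of a state $\xi$ is
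$$
\mathcal V_\sigma(\xi)=\min\big\{\|x(0)-x_0\|^2+\|v\|^2+\|y-Cx\|^2:\ \dot x=A_\sigma x+Bv+f,\ x(T)=\xi\big\}.
$$
By [10, Lem. 2.5] it has the form
$$
\mathcal V_\sigma(\xi)=\|\xi-\widehat x_\sigma\|_{P_\sigma}^2+r_\sigma,\qquad r_\sigma\ge0,\tag{2.1}
$$
where $P_\sigma$ does not depend on $x_0$ or $y$. The forced case reduces to $f=0$ by subtracting the response to $f$, so $P_\sigma$ does not depend on $f$ either.

Setting $x_0$, $y$ and $f$ to zero shows that every $\xi$ can be written as
$$
\xi=e^{TA_\sigma}\eta+\int_0^Te^{tA_\sigma}Bv(T-t)\,dt,\qquad \|\eta\|^2+\|v\|^2\le\|\xi\|_{P_\sigma}^2.\tag{2.2}
$$
We measure the data by $D=(\|x_0\|^2+\|y\|^2)^{1/2}$.

### 2.2. The estimators

The estimator $\widehat x_{\mathbb E}$ is the Kalman filter for the matrix $\mathbb E[A_\sigma]$, and $\widehat x_\varnothing=\mathbb E[\widehat x_\sigma]$. For $\beta\in[0,\infty]$ let $\widehat x_{\mathrm E}^\beta$ minimize $\xi\mapsto\mathcal R_\beta(\mathcal V_\sigma(\xi))$, where
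$$
\mathcal R_0(X)=\mathbb E X,\qquad \mathcal R_\beta(X)=\beta^{-1}\log\mathbb Ee^{\beta X},\qquad \mathcal R_\infty(X)=\max X .
$$
Thus $\widehat x^0_{\mathrm E}=\widehat x_{\mathrm E}$, and $\beta>0$ gives the risk averse estimators.

By [10, Prop. 3.4] and [11, Thm. 3.6, Lem. 3.11], the minimizer is unique and equals $P_\alpha^{-1}\sum\alpha_\sigma P_\sigma\widehat x_\sigma$. Here $P_\alpha=\sum\alpha_\sigma P_\sigma$, and the $\alpha_\sigma$ are convex weights, equal to $1/N$ if $\beta=0$. Completing the square gives
$$
\|\widehat x^\beta_{\mathrm E}-\xi\|_{P_\alpha}^2\le\sum_\sigma\alpha_\sigma\|\widehat x_\sigma-\xi\|^2_{P_\sigma}\qquad\text{for all }\xi.\tag{2.3}
$$

**Lemma 2.1.** *Let $z$ solve $\dot z=A_\sigma z+Bv+f$ with the same $v$ for all $\sigma\in\Sigma$, and put $D_z^2=\|z(0)-x_0\|^2+\|v\|^2+\|y-Cz\|^2$. Then for all $\sigma$ and $\beta$,*
$$
\|\widehat x_\sigma-z(T)\|_{P_\sigma}\le D_z,\qquad \|\widehat x^\beta_{\mathrm E}-z(T)\|_{P_\sigma}\le2\sqrt N D_z .
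$$
*If $f=0$, this applies with $z=0$ and $D_z=D$.*

*Proof.* We have $\mathcal V_\sigma(z(T))\le D_z^2$, so the first bound follows from (2.1). Jensen's inequality and optimality give
$$
\tfrac1N\|\widehat x^\beta_{\mathrm E}-\widehat x_\sigma\|^2_{P_\sigma}\le\mathbb E\,\mathcal V_\sigma(\widehat x^\beta_{\mathrm E})\le\mathcal R_\beta\big(\mathcal V_\sigma(\widehat x^\beta_{\mathrm E})\big)\le D_z^2 .
$$
The second bound follows by the triangle inequality. ∎

### 2.3. A rod with uncertain heat transfer

Consider
$$
u_t=u_{ss}\ \text{ on }(0,1),\qquad u_s(t,0)=\sigma u(t,0),\qquad u_s(t,1)=v(t).
$$
We use $n\ge2$ cells and let $\sqrt n\,x_j$ be the temperature in cell $j$, so that $\|x\|$ is the discrete $L^2$ norm. With $\partial x=(x_{j+1}-x_j)_{j<n}$, the symmetric matrix $A_\sigma$ and the vector $B$ are given by
$$
x^\top A_\sigma x=-n^2\|\partial x\|^2-n\sigma x_1^2,\qquad B=\sqrt n\,e_n .
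$$
In particular $\|A_\sigma-A_{\sigma'}\|=n|\sigma-\sigma'|$. Until the end of Subsection 4.1 we assume
$$
\Sigma\subset[0,n],\qquad \varepsilon=\max\Sigma-\min\Sigma,\qquad \|C\|\le1 .
$$
The matrix $C$ is otherwise arbitrary. For example, $C=I$ is allowed.

## 3. Error analysis

### 3.1. Technical preparations

In this subsection $\sigma,\sigma'\in[0,n]$. Let
$$
W_\sigma=e^{2TA_\sigma}+\int_0^Te^{tA_\sigma}BB^\top e^{tA_\sigma}dt .
$$
Then $\|\xi\|^2_{W_\sigma^{-1}}$ is the least value of $\|x(0)\|^2+\|v\|^2$ with which $\xi$ can be reached.

**Lemma 3.1.** *We have $c^{-1}I\le P_\sigma\le cW_\sigma^{-1}$, $\|\widehat x_\sigma\|\le cD$, and $\|\widehat x_\sigma-\widehat x_{\sigma'}\|\le cD|\sigma-\sigma'|$.*

*Proof.* Summing $x_j^2\le x_i^2+2\|x\|\|\partial x\|$ over $i$ gives $nx_j^2\le2\|x\|^2+n^2\|\partial x\|^2$. Test the equation $\dot x=A_\sigma x+\sqrt n(e_nv+e_1\tilde v)$ with $x$. Young's and Gronwall's inequalities yield
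$$
\sup_t\|x(t)\|^2+\int_0^Tnx_1^2\,dt\le c\big(\|x(0)\|^2+\|v\|^2+\|\tilde v\|^2\big).
$$
Hence the solution operator $S_\sigma:(x(0),v)\mapsto x\in C([0,T];\mathbb R^n)$ has norm at most $c$. This gives both bounds on $P_\sigma$.

If $x$ and $x'$ are the solutions for $\sigma$ and $\sigma'$ with the same data, then $x-x'$ solves the equation above with $v=0$, zero initial value and $\tilde v=(\sigma'-\sigma)\sqrt n\,x_1'$. Thus $\|S_\sigma-S_{\sigma'}\|\le c|\sigma-\sigma'|$.

Finally, let $H_\sigma=CS_\sigma$, viewed as a map into $L^2$. Minimizing the energy over all final states shows that $\widehat x_\sigma$ is the final value of
$$
S_\sigma(I+H_\sigma^*H_\sigma)^{-1}\big((x_0,0)+H_\sigma^*y\big).
$$
Each factor is bounded and Lipschitz continuous in $\sigma$, uniformly in $n$. ∎

Write $A_\sigma=I-n^2M_\sigma$ and $a=1-\sigma/n\in[0,1]$. Then
$$
(M_\sigma x)_j=(2+n^{-2})x_j-x_{j-1}-x_{j+1},
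$$
where the missing left neighbor of $x_1$ is replaced by $ax_1$ and the missing right neighbor of $x_n$ by $x_n$.

**Lemma 3.2.** *The matrix $M_\sigma$ has eigenvalues $\lambda_l=n^{-2}+2-2\cos\omega_l$ and unit eigenvectors $\phi_l(j)=c_l\cos(\omega_l(n-j+\frac12))$, for $l=1,\dots,n$, where*
$$
\frac{(l-1)\pi}{n}\le\omega_l\le\frac{(2l-1)\pi}{2n+1},\qquad c_l^2\le\frac2n,\qquad\phi_l(1)^2\ge\frac1{4n^3}.
$$
*Every closed subinterval of $[n^{-2},4+n^{-2}]$ of length $10/n$ contains an eigenvalue.*

*Proof.* The two bounds for $\omega_l$ are its exact values at $a=1$ and $a=0$, and the eigenvalues are monotone in $a$. The form of $\phi_l$ follows from the recurrence and the condition at the right end. Since $\sin 2n\omega_l\ge0$,
$$
c_l^{-2}=\frac n2+\frac{\sin2n\omega_l}{4\sin\omega_l}\ge\frac n2 .
$$
In terms of Chebyshev polynomials of the second kind, $\phi_l(j)=\phi_l(1)(U_{j-1}-aU_{j-2})(\cos\omega_l)$. Hence $|\phi_l(j)|\le2n|\phi_l(1)|$, which gives the bound on $\phi_l(1)$. Finally, the gaps between $0,\omega_1,\dots,\omega_n,\pi$ are at most $3\pi/(2n)$. ∎

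For $\operatorname{Re}s\ge0$ put $\tilde s=s+n^{-2}$. Define the holomorphic function $\theta(s)$ by
$$
2\cosh\theta=2+\tilde s,\qquad p:=\operatorname{Re}\theta>0,\qquad|\operatorname{Im}\theta|<\pi/2 .
$$
Then $\cosh p\,\cos(\operatorname{Im}\theta)>1$ and $|\tilde s|=4|\sinh(\theta/2)|^2=2(\cosh p-\cos\operatorname{Im}\theta)$. Therefore $p^2\le|\tilde s|\le2\sinh p\tanh p$, and
$$
|\operatorname{Im}\theta|\le p,\qquad p^2\le|\tilde s|\le e^p,\qquad e^p\ge1+\sqrt{|\tilde s|/2},\qquad p\ge\frac1{2n}.\tag{3.1}
$$
On the positive real axis $\theta$ is increasing, and
$$
\theta(4-n^{-2})=\log\varrho,\qquad\theta'(s)\le\tfrac14\quad\text{for }s\ge3.\tag{3.2}
$$
The number $\varrho$ enters through (3.2), that is, through the top of the spectrum.

**Lemma 3.3.** *We have $\|P_\sigma\|\le cn^2\varrho^{2n}$.*

*Proof.* Let $W^\infty=\int_0^\infty e^{-n^2tM_\sigma}BB^\top e^{-n^2tM_\sigma}dt$. Since $\|W^\infty\|\le n/2$, splitting the integral at $T$ gives $W^\infty\le nW_\sigma$. For $\xi=\sum b_l\phi_l$,
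$$
\|\xi\|_{W^\infty}=\Big\|\sum_l\sqrt n\,\phi_l(n)b_le^{-n^2\lambda_lt}\Big\|_{L^2(0,\infty)} .
$$
For distinct positive $\alpha_i$, the distance in $L^2(0,\infty)$ from $e^{-\alpha_lt}$ to the span of the other $e^{-\alpha_it}$ is $(2\alpha_l)^{-1/2}\prod_{i\ne l}|\alpha_l-\alpha_i|/(\alpha_l+\alpha_i)$; see [2, Sec. 4.2]. Taking residues in $e_1^\top(s-M_\sigma)^{-1}e_n=\pm1/\det(s-M_\sigma)$ gives $|\phi_l(1)\phi_l(n)|\prod_{i\ne l}|\lambda_l-\lambda_i|=1$. Hence
$$
|b_l|\le\sqrt{2n\lambda_l}\,|\phi_l(1)|\prod_{i\ne l}(\lambda_l+\lambda_i)\,\|\xi\|_{W^\infty}.
$$
The product is at most $\det((4+n^{-2})I+M_\sigma)$. This is at most the determinant of the tridiagonal Toeplitz matrix with entries $-1$, $6+2n^{-2}$, $-1$. The latter equals $\sinh((n+1)\theta_*)/\sinh\theta_*$ with $\theta_*=\theta(4+n^{-2})$, which is at most $c\varrho^n$ by (3.2).

Since $\sum_l\phi_l(1)^2=1$, we obtain $\|\xi\|^2\le cn^2\varrho^{2n}\|\xi\|^2_{W_\sigma}$. Lemma 3.1 completes the proof. ∎

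For real polynomials $q$ of degree at most $n-1$ define
$$
[q]=\sup_{\nu\in\mathbb R}|q(i\nu)|\,e^{-(n-1)p(i\nu)} .
$$
We also introduce the square $\mathcal S=\{z:|z|_1<1\}$ and the nodes $z_j=(j-\frac12)/(n-\frac14)$.

**Lemma 3.4.** *Let $\|\xi\|_{P_\sigma}\le1$.*

*(i) There is a holomorphic function $u$ on $\mathcal S$ with $u(z_j)=\sqrt n\,\xi_j$ for all $j$ and $|u'(z)|\le c/(1-|z|_1)$.*

*(ii) For every real polynomial $q$ of degree at most $n-1$ we have $|e_1^\top q(M_\sigma)\xi|\le c[q]$.*

*Proof.* By (2.2), the substitution $t\to t/n^2$, and Plancherel's theorem,
$$
\xi=e^{TA_\sigma}\eta+n^{-1/2}\int_{\mathbb R}(i\nu+M_\sigma)^{-1}e_n\,F(\nu)\,d\nu,\qquad\|\eta\|\le1,\quad\|F\|_{L^2(\mathbb R)}\le c .
$$
Let $s=i\nu$. Solving the recurrence shows that $e_j^\top(i\nu+M_\sigma)^{-1}e_n=K(\nu,j-\frac12)$, where
$$
K(\nu,\zeta)=\frac{e^{\theta\zeta}+be^{-\theta\zeta}}{2\sinh(\theta/2)\,(e^{\theta n}-be^{-\theta n})},\qquad b=\frac{a-e^{-\theta}}{1-ae^{-\theta}} .
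$$
We have $|b|\le1$, and (3.1) gives $|\operatorname{Re}(\theta\zeta)|\le p|\zeta|_1$ and $e^{-2pn}\le\frac12$. With $\Delta=n-|\zeta|_1$ it follows that
$$
|K|\le4|\tilde s|^{-1/2}e^{-p\Delta},\qquad|\partial_\zeta K|\le6p\,|\tilde s|^{-1/2}e^{-p\Delta}.\tag{3.3}
$$

(i) Write $\eta=\sum\eta_l\phi_l$. For $|\zeta|_1<n-\frac14$ define
$$
U(\zeta)=\sum_l\eta_lc_l\,e^{T(1-n^2\lambda_l)}\cos(\omega_l(n-\zeta))+n^{-1/2}\int_{\mathbb R}K(\nu,\zeta)F(\nu)\,d\nu .
$$
By (3.1) and (3.3) this function is holomorphic, and $U(j-\frac12)=\xi_j$. By Lemma 3.2 the derivative of the sum is bounded by
$$
\sqrt{2/n}\,\sum_l\omega_l\,e^{n\omega_l-4Tn^2\omega_l^2/\pi^2}\le cn^{-3/2}.
$$
For $\Delta\ge2$, (3.1) and (3.3) give
$$
\int_{\mathbb R}|\partial_\zeta K|^2d\nu\le c\int_0^\infty r(1+r)^{-2\Delta}dr\le c\Delta^{-2}.
$$
For $\frac14\le\Delta\le2$ the integrand $|\partial_\zeta K|^2$ is at most $c\min(1,|\nu|^{-5/4})$, so the same bound holds. Thus $|U'|\le cn^{-1/2}/\Delta$, and $u(z)=\sqrt n\,U((n-\frac14)z)$ has the required properties.

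(ii) Since $e_1^\top M_\sigma^ke_n=0$ for $k\le n-2$, we have
$$
e_1^\top q(M_\sigma)(i\nu+M_\sigma)^{-1}e_n=q(-i\nu)K(\nu,\tfrac12).
$$
The modulus of this expression is at most $4[q]\,|\tilde s|^{-1/2}e^{-p/2}$, so its $L^2(\mathbb R)$ norm is at most $c[q]\sqrt{\log n}$. The integral term therefore contributes at most $c[q]$.

The function $qe^{-(n-1)\theta}$ is bounded and holomorphic in the right half plane. By the Phragmén–Lindelöf principle and (3.1), $|q(\lambda_l)|\le[q]e^{n\sqrt{2\lambda_l}}$. Hence $\|q(M_\sigma)e^{TA_\sigma}\|\le[q]e^{T+1/(2T)}$. ∎

### 3.2. States of small energy in two models

Fix $\sigma_1,\sigma_2\in[0,n]$ and write $M_k=M_{\sigma_k}$. For an integer $d$ put $\delta=d/n$, and consider the condition
$$
|\sigma_1-\sigma_2|\,\varrho^n\ge\delta^{-3d}.\tag{3.4}
$$
We first show that a state of small energy in both models almost vanishes near the uncertain end. To this end we apply Lemma 3.4 (ii) in both models to a polynomial that is large at the top of the spectrum. The polynomial is built from $\xi$ itself, so that the difference of the two resulting expressions has a leading term of fixed sign.

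**Lemma 3.5.** *Let $2\le d\le n/20$, assume (3.4), and let $\|\xi\|_{P_{\sigma_k}}\le1$ for $k=1,2$. Then*
$$
\sqrt n\,|\xi_j|\le c^d\delta^{d-3}\qquad\text{for }j\le d .
$$

*Proof.* Define
$$
g_i=e_1^\top M_2^i\xi,\qquad G(s)=\sum_{i=0}^{d-1}g_is^{d-1-i},\qquad\gamma=\sum_{i=0}^{d-1}|g_i|,\qquad\tau(s)=\cosh\big((n-2d)\theta(s)\big).
$$
The function $\tau$ is a shifted Chebyshev polynomial of degree $n-2d$. It satisfies $|\tau|\le e^{(n-2d)p}$, and by (3.2) we have $1\le\tau\le c\varrho^n$ on the spectrum of $M_1$.

Put $h=\tau G$ and $q=s^dh$, so that $\deg q\le n-1$. Since $e^p\ge\max(1,|s|)$,
$$
[q]\le\gamma,\qquad[s^{d-1}h]\le\gamma .
$$
Setting $|\nu|=2r^2$ and using $e^p\ge1+r$, we also find
$$
[s^{d-1}]\le\sup_{r\ge0}\frac{(2r^2)^{d-1}}{(1+r)^{n-1}}\le2^{d-1}\binom{n-1}{2d-2}^{-1}\le(3\delta)^{2d-2}.
$$

*Step 1: comparison of the models.* Let $m$ be the probability measure with mass $\phi_l(1)^2$ at the eigenvalue $\lambda_l$ of $M_1$. We have $M_2-M_1=n^{-1}(\sigma_2-\sigma_1)e_1e_1^\top$. Telescoping $M_2^k-M_1^k$ therefore gives
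$$
e_1^\top\big(q(M_2)-q(M_1)\big)\xi=\frac{\sigma_2-\sigma_1}{n}\int e_1^\top q_\lambda(M_2)\xi\;dm(\lambda),\qquad q_\lambda(s)=\frac{q(\lambda)-q(s)}{\lambda-s}.\tag{3.5}
$$
We split the divided difference as
$$
q_\lambda(s)=h(\lambda)\sum_{i=0}^{d-1}\lambda^{d-1-i}s^i+r_\lambda(s),\qquad r_\lambda(s)=s^d\,\frac{h(\lambda)-h(s)}{\lambda-s}.
$$
The first term contributes $\tau(\lambda)G(\lambda)^2$ to the integrand in (3.5). For real $\lambda$ and imaginary $s$ we have $|\lambda-s|\ge|s|$, and hence
$$
[r_\lambda]\le(3\delta)^{2d-2}|h(\lambda)|+\gamma .
$$
Apply Lemma 3.4 (ii) to $q$ in both models and to $r_\lambda$ in the second. Since $|\sigma_1-\sigma_2|\le n$, we obtain
$$
\int\tau G^2\,dm\le\frac{cn\gamma}{|\sigma_1-\sigma_2|}+c(3\delta)^{2d-2}\int\tau|G|\,dm .
$$
Let $J=\varrho^{-n}\int\tau G^2dm$. By the Cauchy–Schwarz inequality, $\varrho^{-n}\int\tau|G|\,dm\le c\sqrt J$. With (3.4) and Young's inequality it follows that
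$$
J\le cn\,\delta^{3d}\gamma+c^d\delta^{4d-4}.\tag{3.6}
$$

*Step 2: a lower bound for $J$.* For $i=1,\dots,d$, Lemma 3.2 provides eigenvalues $s_i$ of $M_1$ with
$$
s_i-n^{-2}\in\Big[4-\frac{20i}n,\ 4-\frac{20i-10}n\Big].
$$
They lie in $[3,5]$ and satisfy $|s_i-s_j|\ge10|i-j|/n$. By (3.2),
$$
\tau(s_i)\ge\tfrac12\varrho^{n-2d}e^{-5d}\ge c^{-d}\varrho^n .
$$
Each $s_i$ has mass at least $1/(4n^3)$, so $G(s_i)^2\le c^dn^3J$. Lagrange interpolation bounds the coefficients of $G$:
$$
\gamma\le\max_i|G(s_i)|\sum_{i=1}^d\frac{(6n/10)^{d-1}}{(i-1)!\,(d-i)!}\le c^d\delta^{1-d}\max_i|G(s_i)| .
$$
Thus $\gamma^2\le c^d\delta^{2-2d}n^3J$.

*Step 3: conclusion.* Inserting (3.6) gives
$$
\gamma^2\le c^dn^4\delta^{d+2}\gamma+c^dn^3\delta^{2d-2}.
$$
Since $n=d/\delta$, this implies $\gamma\le c^d\delta^{d-5/2}$.

By the three term recurrence, $e_j=\pi_j(M_2)e_1$ for a polynomial $\pi_j$ of degree $j-1$ whose coefficients have absolute sum at most $5^j$. Hence $|\xi_j|\le5^d\gamma$ for $j\le d$, and the claim follows. ∎

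The holomorphic extension now carries this smallness along the rod.

**Proposition 3.6.** *There is $\delta_0>0$, depending only on $T$, with the following property. Let $16\le d\le\delta_0n$ and assume (3.4). Then every $\xi\in\mathbb R^n$ satisfies*
$$
\|\xi\|\le c\,d^{-1/4}\max_{k=1,2}\|\xi\|_{P_{\sigma_k}},\qquad\max_{j\le n/2}\sqrt n\,|\xi_j|\le c\,e^{-d/64}\max_{k=1,2}\|\xi\|_{P_{\sigma_k}} .
$$

*Proof.* Normalize so that $\max_k\|\xi\|_{P_{\sigma_k}}=1$, and let $u$ be the function of Lemma 3.4 (i) for $\sigma_1$. The nodes $z_1,\dots,z_d$ lie in $(0,\delta]$ and have spacing at least $1/n$. By Lemma 3.5, $|u|\le c^d\delta^{d-3}$ at these nodes. For small $\delta_0$ this is at most one, so the derivative bound gives $|u|\le c$ on $|z|\le\frac12$.

Interpolate $u$ at these $d$ nodes and let $|z|\le\delta$. The interpolation polynomial is bounded by
$$
\frac{(4d)^{d-1}}{(d-1)!}\max_{j\le d}|u(z_j)| .
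$$
Hermite's contour formula on $|z|=\frac12$ bounds the remainder by $c(5\delta)^d$. Hence $|u|\le c^d\delta^{d-3}$ on $|z|\le\delta$.

The Schwarz–Christoffel map
$$
\Psi(w)=\kappa^{-1}\int_0^w(1-s^4)^{-1/2}ds,\qquad\kappa=\int_0^1(1-s^4)^{-1/2}ds\ge1,
$$
takes the unit disc conformally onto $\mathcal S$, and $|\Psi(w)|\le|w|$. Put $\varphi=u\circ\Psi$ and $r=\delta/2$. Cauchy's estimate gives $|\varphi|,|\varphi'|\le c^d\delta^{d-4}$ on $|w|\le r$. Since $d-4\ge3d/4$, decreasing $\delta_0$ ensures
$$
|\varphi|,\ |\varphi'|\le r^{d/2}\qquad\text{on }|w|\le r .
$$
Koebe's inequality $(1-|w|^2)|\Psi'(w)|\le4\operatorname{dist}(\Psi(w),\partial\mathcal S)$ and Lemma 3.4 (i) give $|\varphi'(w)|\le c/(1-|w|)$ on the whole disc.

For $r\le\rho<1$ apply the three circles theorem with radii $r$, $\rho$, $\sqrt\rho$. The exponent of the inner circle is at least $\log\rho/(2\log r)$. Therefore
$$
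|\varphi'(\rho)|\le\frac{c\,\rho^{d/4}}{1-\rho}\le\frac{c\,e^{-d(1-\rho)/4}}{1-\rho}.
$$
Let $E_1(x)=\int_x^\infty e^{-s}s^{-1}ds$. We integrate and use $r^{d/2}\le e^{-d}\le cE_1(d/4)$ to obtain
$$
|\varphi(\rho)|\le cE_1\big(d(1-\rho)/4\big)\qquad\text{for }0\le\rho<1 .
$$
Since $1-\Psi(\rho)\le2\sqrt{1-\rho}$, this yields
$$
\sqrt n\,|\xi_j|\le cE_1\big(d(1-z_j)^2/16\big)\qquad\text{for all }j .
$$
For $j\le n/2$ we have $z_j\le\frac12$, which gives the second assertion. Finally, $1-z_j\ge(n-j+\frac14)/n$ and $E_1$ is decreasing. Hence
$$
\|\xi\|^2\le c\int_0^\infty E_1(d\,s^2/16)^2\,ds\le c\,d^{-1/2}.\qquad∎
$$

We record one case for later use. Suppose that $|\sigma_1-\sigma_2|\ge\varrho_1^{-n}$ for a fixed $\varrho_1\in(1,\varrho)$. Since $\delta^{-3\delta}\to1$ as $\delta\to0$, there is $\delta_1>0$, depending only on $T$ and $\varrho_1$, such that
$$
\text{Proposition 3.6 applies with }d=\lfloor\delta_1n\rfloor\text{ for all large }n.\tag{3.7}
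$$
This covers every fixed pair of distinct coefficients.

### 3.3. Worst case error estimation

We begin with the upper bounds.

**Proposition 3.7.** *For all $\bar\sigma\in\Sigma$ and $\beta\in[0,\infty]$ we have*
$$
\begin{aligned}
\|\widehat x-\widehat x_{\bar\sigma}\|&\le cD\,\mathbb E|\sigma-\bar\sigma|&&\text{for }\widehat x\in\{\widehat x_{\mathbb E},\widehat x_\varnothing\},\\
\|\widehat x-\widehat x_{\bar\sigma}\|_{P_{\bar\sigma}}&\le cND\,\varrho^n\,\mathbb E\|A_\sigma-A_{\bar\sigma}\|&&\text{for }\widehat x\in\{\widehat x_{\mathbb E},\widehat x_\varnothing,\widehat x_{\mathrm E}\},\\
\|\widehat x^\beta_{\mathrm E}-\widehat x_{\bar\sigma}\|&\le cD\,n\varrho^n\varepsilon .
\end{aligned}
$$

*Proof.* Since $\mathbb E[A_\sigma]=A_{\mathbb E\sigma}$, the first line follows from Lemma 3.1. Together with Lemma 3.3 it gives the second line for $\widehat x_{\mathbb E}$ and $\widehat x_\varnothing$.

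The same two lemmas show that $\|\widehat x_\sigma-\widehat x_{\bar\sigma}\|_{P_\sigma}\le cDn\varrho^n|\sigma-\bar\sigma|$. Insert this into (2.3) with $\xi=\widehat x_{\bar\sigma}$. For $\beta=0$ we have $P_\alpha\ge P_{\bar\sigma}/N$, which gives the second line for $\widehat x_{\mathrm E}$. For every $\beta$ we have $P_\alpha\ge c^{-1}I$, which gives the third line. ∎

The next theorem shows that the exponential rate in the third line is exact.

**Theorem 3.8.** *If $16\le d\le\delta_0n$ and $\varepsilon\varrho^n\ge(n/d)^{3d}$, then*
$$
\|\widehat x^\beta_{\mathrm E}\|\le c\sqrt N\,D\,d^{-1/4}\qquad\text{for all }\beta\in[0,\infty].
$$
*Consequently, let $n\to\infty$ with $N$ and $D$ bounded, where $\Sigma$, $C$ and the data may depend on $n$. The following statements hold uniformly in $\beta$.*

*(i) If $n\varrho^n\varepsilon\to0$, then $\|\widehat x^\beta_{\mathrm E}-\widehat x_{\bar\sigma}\|\to0$ for every $\bar\sigma\in\Sigma$.*

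*(ii) If $n^{-k}\varrho^n\varepsilon\to\infty$ for every $k$, then $\|\widehat x_{\mathrm E}^\beta\|\to0$.*

*(iii) If $\varepsilon\ge\varrho_1^{-n}$ for a fixed $\varrho_1\in(1,\varrho)$, then $\|\widehat x_{\mathrm E}^\beta\|=O(n^{-1/4})$.*

*Proof.* Lemma 2.1 gives $\|\widehat x^\beta_{\mathrm E}\|_{P_\sigma}\le2\sqrt ND$ for all $\sigma$. Apply Proposition 3.6 to the two extreme points of $\Sigma$. Part (i) follows from Proposition 3.7. For (ii), fix $d$, let $n\to\infty$, and then let $d\to\infty$. Part (iii) follows from (3.7). ∎

Locking occurs even for the simplest data. Take
$$
\Sigma=\{0,\varepsilon\},\qquad x_0=\mathbf 1/\sqrt n,\qquad y\equiv Cx_0 .\tag{3.8}
$$
This describes an insulated rod at temperature one, measured without error. Here $D^2\le1+T$, and the filter for $\sigma=0$ equals $x_0$, which has norm one. The other filter, as well as $\widehat x_{\mathbb E}$ and $\widehat x_\varnothing$, is within $c\varepsilon$ of $x_0$.

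For $\varepsilon=5^{-n}$ all of these are exponentially accurate, while $\widehat x_{\mathrm E}\to0$. For $\varepsilon=6^{-n}$ the estimator $\widehat x_{\mathrm E}$ is exponentially accurate as well.

The same example limits every estimator. For $\xi\in\mathbb R^n$ put
$$
\mathcal E(\xi)=\max_{\bar\sigma\in\Sigma}\|\xi-\widehat x_{\bar\sigma}\|_{P_{\bar\sigma}} .
$$

**Theorem 3.9.** *Consider the data (3.8).*

*(i) There is $k$, depending only on $T$, with the following property. For all large $n$ there is $\varepsilon>0$ such that every $\xi\in\mathbb R^n$ satisfies, for at least one $\bar\sigma\in\Sigma$,*
$$
\|\xi-\widehat x_{\bar\sigma}\|_{P_{\bar\sigma}}\ge n^{-k}\varrho^n\,\mathbb E\|A_\sigma-A_{\bar\sigma}\| .
$$

*(ii) Let $\varrho_1\in(1,\varrho)$. There is $\vartheta>0$ such that for all large $n$ and all $\varepsilon\in[\varrho_1^{-n},n]$, every $\xi\in\mathbb R^n$ satisfies*
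$$
\|\xi-x_0\|>\tfrac12\qquad\text{or}\qquad\mathcal E(\xi)\ge e^{\vartheta n}.
$$

*Proof.* By Lemma 2.1, $\|\xi\|_{P_\sigma}\le\mathcal E(\xi)+D$ for both values of $\sigma$.

(i) Fix $d\ge16$ and put $\varepsilon=n^{3d}\varrho^{-n}$. For large $n$, Lemma 3.1 and Proposition 3.6 give
$$
1=\|x_0\|\le\|\xi-x_0\|+\|\xi\|\le c\,\mathcal E(\xi)+c\,d^{-1/4}.
$$
Choose $d$, depending only on $T$, so that the last term is at most $\frac12$. Then $\mathcal E(\xi)\ge1/(2c)$. For both $\bar\sigma$ we have $\mathbb E\|A_\sigma-A_{\bar\sigma}\|=\frac12n^{3d+1}\varrho^{-n}$. The claim follows with $k=3d+2$.

(ii) Let $\|\xi-x_0\|\le\frac12$. For large $n$ the first $\lfloor n/2\rfloor$ components of $\xi$ form a vector of norm at least $\frac1{10}$. By (3.7) and the second bound of Proposition 3.6,
$$
\tfrac1{10}\le c\,e^{-\delta_1n/64}\big(\mathcal E(\xi)+D\big).
$$
Hence any $\vartheta<\delta_1/64$ works. ∎

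**Remark 3.10.** The estimator $\widehat x_{\mathrm E}$ coincides with covariance intersection [8] with equal weights, which reports the covariance $(\mathbb E P_\sigma)^{-1}$. Under the hypotheses of Theorem 3.8, Proposition 3.6 bounds the norm of this matrix by $cNd^{-1/2}$. The locked estimate thus comes with a reported covariance that also tends to zero.

## 4. Further examples

### 4.1. A heated rod

The amplidyne example in [10, Sec. 5.3] contains a known input. For the rod, such an input can drive the energy minimizers exponentially far from the convex hull of the filters.

**Proposition 4.1.** *Fix $N$ and $\varrho_1\in(1,\varrho)$, and let $\varepsilon\ge\varrho_1^{-n}$. There is $\vartheta>0$ such that for all large $n$ some uniform heat source $f(t)=g(t)\mathbf 1/\sqrt n$ with $0\le g\le1$ has the following property. Let $x_0=0$, and let $y$ be the undisturbed output of any model in $\Sigma$. Then $\|\widehat x_\sigma\|\le c$ for all $\sigma\in\Sigma$, but for every $\beta$ the estimated temperature at the midpoint satisfies*
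$$
\sqrt n\,(\widehat x^\beta_{\mathrm E})_{\lfloor n/2\rfloor}\le-e^{\vartheta n/3}.
$$

*Proof.* The response of each model to $f$ has norm at most $T$ at all times. Subtracting it and applying Lemma 3.1 gives $\|\widehat x_\sigma\|\le c$.

With $\delta_1$ from (3.7), set $\vartheta=\delta_1/64$, $\Lambda=2n^2(\cosh\vartheta-1)$ and $g(t)=e^{\Lambda(t-T)}$. Define
$$
z_j(t)=\frac{g(t)}{\sqrt n\,\Lambda}\Big(1-\frac{\cosh((j-\frac12)\vartheta)}{\cosh(\vartheta/2)}\Big),\qquad j=0,\dots,n+1 .
$$
Then $\dot z_j=n^2(z_{j-1}-2z_j+z_{j+1})+f_j$ for $1\le j\le n$, and $z_0=z_1=0$. Hence $z=(z_1,\dots,z_n)^\top$ is a trajectory of every model, with the common disturbance $v=n^{3/2}(z_{n+1}-z_n)$.

For large $n$ we have $D_z\le ce^{\vartheta n}$. Lemma 2.1 and Proposition 3.6 give, for $j=\lfloor n/2\rfloor$,
$$
\sqrt n\,\big|(\widehat x_{\mathrm E}^\beta)_j-z_j(T)\big|\le c\sqrt N\,e^{\vartheta n-\delta_1n/64}=c\sqrt N .
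$$
On the other hand, $\sqrt n\,z_j(T)\le-2e^{\vartheta n/3}$ for large $n$. ∎

### 4.2. Galerkin discretizations in any space dimension

Locking is not an artifact of finite differences. Let $\Omega$ be a bounded connected Lipschitz domain that agrees with a half space inside some ball $\mathcal B$ centered on $\partial\Omega$. Let $b_1,\dots,b_m\in L^2(\partial\Omega)$ vanish in $\mathcal B$. Consider
$$
u_t=\Delta u\ \text{ in }\Omega,\qquad\partial_\nu u+\sigma u=\sum_iv_i(t)\,b_i\ \text{ on }\partial\Omega .
$$
Let $V_n\subset H^1(\Omega)$ be finite dimensional spaces with $\operatorname{dist}_{H^1}(\varphi,V_n)\to0$ for every $\varphi\in H^1(\Omega)$. We write the Galerkin systems in $L^2$-orthonormal bases, with identity covariances and arbitrary output matrices.

**Proposition 4.2.** *Let $\Sigma\subset[0,\infty)$ be a fixed finite set with at least two elements, and let $D$ be bounded as $n\to\infty$. Then $\widehat x^\beta_{\mathrm E}\to0$ in $L^2(\Omega)$ for every $\beta\in[0,\infty]$.*

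*Proof.* Constants may now also depend on $\Omega$, $b_i$, $\Sigma$ and the bound on $D$. Let $\xi_n=\widehat x^\beta_{\mathrm E}$. By Lemma 2.1 and (2.2), for each $\sigma$ the state $\xi_n$ is the final value of a Galerkin solution with bounded initial value and bounded disturbance. The usual energy estimate bounds these solutions in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$.

We first show that $(\xi_n)$ is precompact in $L^2(\Omega)$. For small $\tau>0$, let $w$ be the part of the solution generated by $v$ on $(T-\tau,T)$, and put
$$
X^2=\sup_t\|w\|_{L^2}^2+\int_{T-\tau}^T\|w\|_{H^1}^2\,dt .
$$
The energy identity and the trace inequality $\|w\|^2_{L^2(\partial\Omega)}\le c\|w\|_{L^2}\|w\|_{H^1}$ give $X^2\le c\tau^{1/4}X$. By the spectral theorem, $\xi_n-w(T)$ is bounded in $H^1$ by $c\tau^{-1/2}$. Since $\tau$ is arbitrary, Rellich's theorem gives precompactness.

Let $\xi$ be a limit point. Passing to weak limits in the Galerkin equations shows that $\xi=u_\sigma(T)$ for a weak solution $u_\sigma$ of each model. Continue $u_\sigma$ beyond $T$ with $v=0$. By local parabolic regularity, $u_\sigma$ is smooth up to $\partial\Omega\cap\mathcal B$ for $t>0$.

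Regard $\nu$ as a constant vector in $\mathcal B$. The function $\partial_\nu u_\sigma+\sigma u_\sigma$ solves the heat equation and vanishes on $\partial\Omega\cap\mathcal B$. Its odd reflection solves the heat equation in $\mathcal B$ and is therefore real analytic in space. Thus $\partial_\nu\xi+\sigma\xi$ has an odd analytic extension to $\mathcal B$ for two different values of $\sigma$.

Taking linear combinations, both $\xi$ and $\partial_\nu\xi$ have odd analytic extensions. The normal derivative of an odd function is even, so $\partial_\nu\xi=0$, and hence $\xi=0$, in $\Omega\cap\mathcal B$. Since $\xi$ is analytic in the connected set $\Omega$, it vanishes identically. ∎

## 5. Conclusion

For the rod, the best constant in the estimates of [10] is $(3+2\sqrt2)^n$ up to polynomial factors, and no choice of estimator improves this rate. The reciprocal is the level of uncertainty at which the energy minimizers change from following the true filter to ignoring the data. The two simpler estimators remain accurate in the Euclidean norm on every mesh. Estimates of the common form (1.1) therefore cover estimators with very different behavior.

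The locking proofs require that the dynamics be undisturbed in the interior and near the uncertain boundary. They make no statement about disturbances acting in every cell. We have not determined the exact power of $n$ in the threshold, the optimal speed of the collapse, or the threshold in higher space dimensions.
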